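# Minimax Limits of the Instrumental Variable Method in Log-Linear and Logistic Measurement Error Models with Many Groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Instrumental variables can correct for covariate measurement error when the error distribution is unknown. For generalized linear models with a fixed number of instruments, Xue and Wang (2024) obtained root-n estimation and consistent variable selection. They left open the case of many mismeasured covariates, which in their model requires many instruments. We determine how far their conclusions extend when the instruments indicate $l\ge n$ equally likely groups. We assume a bounded, well-conditioned first stage, bounded coefficients of fixed sparsity, bounded second moments, and measurement errors with conditional mean zero. For the log link and up to $l/2$ predictors, the minimax error and the smallest selectable coefficient both equal $\exp\{-K^2\log K+O(K^2)\}$, where $K$ is the least positive integer with $K^{2K^2}(l/n)^K\ge n$. Uniform consistency is therefore possible exactly when $l=n^{1+o(1)}$, although a linear model of fixed dimension tolerates $l=o(n^2)$. The rate exponent falls explicitly from $1/2$ to $0$ on the scale $\log(l/n)\asymp\sqrt{\log n\log\log n}$. In fixed dimension, the root-n rate is attainable exactly when $l=O(n)$. The threshold $n^{1+o(1)}$ also holds in a two-predictor logistic model with well-spread group means and a bounded parametric first-stage error.

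**Keywords:** measurement error; many instruments; generalized linear model; variable selection; minimax lower bound; Hermite–Padé approximation

## 1. Introduction

The instrumental variable (IV) method is a standard remedy for measurement error (ME) in regression. In nonlinear models, it is usually based on the conditional means, given the instruments, of the response and of its product with the observed surrogate (Newey 2001; Schennach 2007; Wang and Hsiao 2011). Xue and Wang (2024) added a penalty to this approach and established the oracle property in generalized linear models. Their theory keeps all dimensions fixed, and they ask what happens when many covariates are mismeasured.

Their first-stage matrix has full row rank, so many mismeasured covariates require many instruments. A common source of such instruments is group membership. Individual exposure to a pollutant varies around the mean of a residential area, for example, and the area indicators serve as instruments. A fine partition gives many areas with very few sampled individuals in each.

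The linear case is well understood. Consistent estimation is possible when the concentration parameter grows faster than the square root of the number $l$ of instruments (Chao and Swanson 2005), and this condition is necessary (Mikusheva and Sun 2022). When the concentration parameter is of the order of the sample size $n$, the condition reads $l=o(n^2)$. Example 1 confirms that this range is attainable in our design.

Less is known for nonlinear models. Cattaneo et al. (2019) corrected the bias of two-step estimators with about $\sqrt n$ first-stage regressors. Hahn and Hausman (2021) showed that the control variable approach can fail with many instruments. Bonhomme et al. (2026) constructed estimating equations that are orthogonal to group effects to any fixed order, given a likelihood and consistent preliminary estimates of those effects. When $l\ge n$, such estimates do not exist. To our knowledge, the optimal rate in this range has not been determined.

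In this paper, we find it for the log link with equally likely groups, under the boundedness, sparsity and instrument strength conditions of Section 2. The upper and lower bounds have the same leading constant on the logarithmic scale. The error is $n^{-1/2+o(1)}$ as long as $\log(l/n)=o(\sqrt{\log n\log\log n})$, even with more mismeasured covariates than observations. Once $l\ge n^{1+\eta}$ for a fixed $\eta>0$, no procedure estimates or selects uniformly consistently. The same breakdown point holds in the logistic model of Section 3.

Several tools are borrowed. Pairing polynomial approximation with moment matching is a known method for functional estimation (Lepski et al. 1999; Wu and Yang 2016), and higher-order U-statistics are used for bias removal by Robins et al. (2008). Our polynomial is the classical Hermite–Padé form for the exponential function (Mahler 1932). Coman and Poletsky (2003) identified the order $k^2\log k$ in the corresponding extremal problem for polynomials of degree $k$ on the exponential curve. We show that this form gives a globally identifying estimating equation, using its connection with the Pólya frequency densities of Schoenberg (1951), and that no estimator improves on its exponent.

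Section 2 presents the estimator and the bounds for the log link. Section 3 treats the logistic link, Section 4 gives examples, and Section 5 discusses the scope of the results. Assumptions and proofs are in Appendix A.

## 2. The Model and Estimation Method

Let the group label $J$ be uniform on $\{1,\dots,l\}$, and let $W\in\mathbb R^l$ be its indicator vector. The error-prone predictors $X\in\mathbb R^p$ and their surrogates $X^*$ satisfy

$$X=\Gamma W+U=\gamma_J+U,\qquad X^*=X+\delta,\qquad E(\delta\mid X,J)=0. \tag{1}$$

Here $\Gamma=(\gamma_1,\dots,\gamma_l)$ is unknown, and $U$ has mean zero and is independent of $J$. The error-free predictors $Z=z_J\in\mathbb R^q$ are group characteristics. The response satisfies

$$E(Y\mid X,X^*,J)=g(\alpha+\beta_x^TX+\beta_z^TZ). \tag{2}$$

We observe $n$ independent copies of $(Y,X^*,Z,J)$. This is the model of Xue and Wang (2024) with group indicators as instruments.

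Write $d=p+q$ and $\beta=(\beta_x^T,\beta_z^T)^T$. Let $V=(1,X^{*T},Z^T)^T$, with coordinates $V_0,\dots,V_d$, and put

$$v_j=E(V\mid J=j)=(1,\gamma_j^T,z_j^T)^T,\qquad y_j=E(Y\mid J=j).$$

In this section $g=\exp$. Set $a=\alpha+\log Ee^{\beta_x^TU}$ and $\theta=(a,\beta^T)^T$. Then

$$y_j=e^{\theta^Tv_j},\qquad E(YV\mid J=j)=y_j(v_j+c), \tag{3}$$

where $c$ equals $E(Ue^{\beta_x^TU})/Ee^{\beta_x^TU}$ in the coordinates of $X^*$ and is zero elsewhere.

Let $\mathcal P$ be the class of models satisfying Assumptions A1–A3 in Appendix A. These require bounded $v_j$ whose Gram matrix has eigenvalues at least $\rho$, the bound $\|\theta\|_1\le A$, at most $s$ nonzero slopes, and second moments at most $M$. No distributional form is imposed on $U$ or $\delta$. Define

$$R_{n,l}=\inf_{\hat\beta}\sup_{\mathcal P}E\|\hat\beta-\beta\|_2,\qquad K=\min\{k\in\mathbb N:\ k\ge1,\ k^{2k^2}(l/n)^k\ge n\}. \tag{4}$$

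Constants denoted by $C$ depend only on $A$, $M$ and $\rho$.

**Theorem 1.** *Let $g=\exp$, $l\ge n$, $p,q\ge1$, $p+q\le l/2$ and $s\ge2$. There is a constant $C$ such that the following hold both for $\epsilon=(CK)^{-K^2}$ and for $\epsilon=C^{-1}\min(1,\sqrt l/n)$.*

*(a) Every test of $\beta_{z1}=0$ against $\beta_{z1}=\epsilon$ errs with probability at least $1/3$ at some model in $\mathcal P$.*

*(b) Every estimator satisfies $\Pr(|\hat\beta_{x1}-\beta_{x1}|\ge\epsilon/2)\ge1/3$ at some model in $\mathcal P$.*

*Both statements remain true if $Y$ is binary, $Y$ is independent of $(X^*,W)$ given $(X,Z)$, and $U$ has a smooth compactly supported density known up to scale.*

We now construct an estimator that attains the first bound. The individual $\gamma_j$ cannot be estimated, but averages over groups can. Let $\mathcal F=\{V_r,YV_r:0\le r\le d\}$. For $f=(f_1,\dots,f_m)\in\mathcal F^m$, the moment

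$$T_f=\frac1l\sum_{j=1}^l\prod_{k=1}^mE(f_k\mid J=j)$$

has the unbiased estimator

$$\hat T_f=\frac{l^{m-1}(n-m)!}{n!}\sum_{i_1,\dots,i_m\text{ distinct}}1\{J_{i_1}=\dots=J_{i_m}\}\prod_{k=1}^mf_{k,i_k}, \tag{5}$$

where $f_{k,i}$ is the value of $f_k$ at observation $i$. We therefore seek a polynomial that behaves like the residual $\log y-t$. For even $m$, let

$$\omega(\zeta)=\prod_{h=0}^{m-1}(\zeta-h)^m,\qquad P_m(t,y)=-\omega\Big(\frac{m-1}2\Big)\sum_{h=0}^{m-1}y^h\operatorname*{Res}_{\zeta=h}\frac{e^{(\zeta-h)t}}{\omega(\zeta)}. \tag{6}$$

This polynomial has degree less than $m$ in each variable. Our estimating function is

$$\Psi(b)=\frac1l\sum_{j=1}^lv_jP_m(b^Tv_j,y_j). \tag{7}$$

If $K$ is at most a sufficiently large constant $K_0$, set $\hat\beta=0$. Otherwise, take the even number $m\in\{K-2,K-1\}$ and proceed as follows.

1. Form $B=\lceil8(m+1)\log(2l)\rceil$ disjoint blocks of $\lfloor n/B\rfloor$ observations. Estimate each $T_f$, $f\in\mathcal F^m$, by the median of (5) over the blocks. Lower-order moments are included, since $V_0=1$.
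2. Estimate $c_r=(T_{(YV_r)}-T_{(Y,V_r)})/T_{(Y)}$ by substitution. Truncate the denominator below at $e^{-A}$ and the ratio at $\pm(1+e^A\sqrt M)$.
3. Expand (7) in the averages $l^{-1}\sum_jy_j^hv_{jr_0}\cdots v_{jr_i}$ with $i,h<m$. In each average, form $\min(i+1,h)$ pairs $y_jv_{jr}$ and replace each pair by $E(YV_r\mid J=j)-c_ry_j$. Only moments of order at most $m$ remain. Substitute their estimates and that of $c$ to obtain $\hat\Psi$.
4. Let $\hat\theta=(\hat a,\hat\beta^T)^T$ minimize $\|\hat\Psi(b)\|_\infty$ over the set $\Theta$ of vectors with $\|b\|_1\le A$ and at most $s$ nonzero slopes.

**Theorem 2.** *Let $g=\exp$, $l\ge n$ and $s\ge1$. There is a constant $C$ such that, with $r_n=\sqrt s\,(C/K)^{K^2}$, every model in $\mathcal P$ satisfies*

$$E\|\hat\beta-\beta\|_2\le r_n,\qquad \Pr(\|\hat\beta-\beta\|_2>r_n)\le1/l.$$

*In particular, if all nonzero slopes exceed $2r_n$ in absolute value, then $\{r:|\hat\beta_r|>r_n\}$ is the true support with probability at least $1-1/l$.*

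The bound does not depend on $p$ or $q$. Together, the two theorems give the following rates.

**Corollary 1.** *Under the conditions of Theorem 1, let $s$ be fixed, $n\to\infty$ and $\Lambda=\log(l/n)$. Then $\log R_{n,l}=-K^2\log K+O(K^2)$. Moreover:*

*(a) $R_{n,l}\to0$ if and only if $\Lambda=o(\log n)$.*

*(b) If $\Lambda/\sqrt{\log n\log\log n}\to\tau\in[0,\infty)$, then*

$$R_{n,l}=n^{-2/(\tau+\sqrt{\tau^2+4})^2+o(1)}.$$

*(c) If $\Lambda/\sqrt{\log n\log\log n}\to\infty$ and $u=(\log n)/\Lambda\to\infty$, then $R_{n,l}=\exp\{-(1+o(1))u^2\log u\}$.*

The exact root-n rate is lost earlier than the exponent $1/2$.

**Theorem 3.** *Let $g=\exp$, let $p,q\ge1$ and $s\ge2$ be fixed, and let $l\ge2(p+q)$. Then $R_{n,l}=O(n^{-1/2})$ if and only if $l=O(n)$.*

## 3. Logistic ME Model

Now let $Y$ be binary, $g(t)=e^t/(1+e^t)$ and $p=q=1$. Suppose $U=\phi U_0$, where $U_0$ has a known symmetric density supported on $[-1,1]$, and

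$$\psi=(\alpha,\beta_x,\beta_z,\phi)\in[-1,1]\times[\tfrac12,2]\times[-1,1]\times[\tfrac14,\tfrac34].$$

Let $\mathcal L$ be the class of such models (1)–(2) that satisfy the moment bound in Assumption A3 and the condition on the spread of the group means in Assumption A4.

**Theorem 4.** *Let $l\ge n\to\infty$.*

*(a) If $\log(l/n)=o(\log n)$, then $\inf_{\hat\psi}\sup_{\mathcal L}E\|\hat\psi-\psi\|_2\to0$.*

*(b) For every $\eta>0$, there is a fixed $\epsilon>0$ with the following property. If $l\ge n^{1+\eta}$, then for every test of $\beta_z=0$ against $\beta_z=\epsilon$, the two worst-case error probabilities over $\mathcal L$ sum to at least $1-o(1)$. This holds even if $\alpha$, $\beta_x$ and $\phi$ are known.*

Thus one mismeasured predictor can prevent the selection of an error-free predictor whose coefficient does not shrink with $n$.

## 4. Examples

**Example 1.** For the identity link, $y_j=\theta^Tv_j$ with $\theta=(\alpha,\beta^T)^T$. The polynomial $y-t$ is an exact residual, so (7) needs only moments of order two. For fixed $p,q$ and $l\ge n$, the proof of Theorem 3 gives the risk bound $O(\sqrt l/n)$. At $l=n^{1.01}$, the linear model can thus be estimated at rate $n^{-0.495}$, while the log-linear and logistic models above admit no uniformly consistent estimator.

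**Example 2.** For $m=2$, formula (6) gives $16P_2(t,y)=(2-t)y-(2+t)$, which corresponds to the first Padé approximant of $e^t$. Replacing $e^t$ by a Taylor polynomial of degree $m$ leaves a bias of size $\exp\{-m\log m+O(m)\}$. The polynomial $P_m$ also uses powers of $y$ and has bias at most $\exp\{-m^2\log m+O(m^2)\}$. This gain produces the window in Corollary 1(b), where $\tau=0$, $1/\sqrt2$ and $3/2$ give the exponents $1/2$, $1/4$ and $1/8$.

**Example 3.** For $p=1$, statements (a) and (b) of Theorem 1 also hold with normal $U$ and a nonnegative response. Use the values of $\theta$ in its proof, and let $U\sim N(0,1/(2\beta_x))$. Given $J=j$, draw independently of $U$ and of each other a Bernoulli variable $\xi$ with mean $y_j$, a variable $S\in\{-2,2\}$ with mean $\gamma_j$, and centered normal variables $N_1,N_2$. Choose their variances so that $U+N_1$ and $\beta_xU+N_2$ have variance one. Then

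$$X^*=S+U+N_1,\qquad Y=\xi\exp(\beta_xU+N_2-\tfrac12)$$

satisfy (1), (2) and Assumption A3. The normal pair $(U+N_1,\beta_xU+N_2)$ has covariance $1/2$ under both hypotheses, so the data are no more informative than $(\xi,S,J)$. The law of $(\xi,S)$ is given by (A3) below with $c_1=0$, and the proof applies unchanged.

## 5. Conclusions and Discussion

With group instruments and the log link, the root-n rate of Xue and Wang (2024) extends to $l=O(n)$ in fixed dimension. Consistent estimation and selection extend to $l=n^{1+o(1)}$, with a comparable number of mismeasured covariates. Neither range can be enlarged over $\mathcal P$. The upper bounds leave the law of $U$ unspecified and the lower bounds use a one-parameter family, so a parametric assumption on $U$ does not in general improve the exponent.

The lower bounds use the fact that the model restricts only the conditional means of $\delta$ and $Y$. They do not cover the smaller models in which $\delta$ is independent of all other variables or $Y$ is exactly Poisson. Our estimator requires a nonconvex minimization, and we make no claim about its computational cost. For the logistic link we have found the consistency threshold, but the optimal rate below it remains open.

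## Appendix A

Fix $A\ge5$, $M\ge10$ and $0<\rho\le\rho_0$, where $\rho_0$ is the absolute constant in the proof of Theorem 1. These restrictions ensure that the classes contain our lower-bound examples.

**Assumption A1.** $\|v_j\|_\infty\le1$ for all $j$, and the smallest eigenvalue of $l^{-1}\sum_jv_jv_j^T$ is at least $\rho$. In particular, $d+1\le l$.

**Assumption A2.** $Ee^{\beta_x^TU}<\infty$, $\|\theta\|_1\le A$, and $\beta$ has at most $s$ nonzero entries.

**Assumption A3.** $E\{(1+Y^2)V_r^2\mid J\}\le M$ for $0\le r\le d$.

**Assumption A4.** $(\gamma_j,z_j)\in[-1,1]\times\{0,1\}$. For every interval $I\subset[-1,1]$ and $z\in\{0,1\}$, the fraction of groups with $\gamma_j\in I$ and $z_j=z$ is at least $|I|/10-l^{-1/4}$.

Throughout, $D=m^2$, and $C$ may increase from line to line. We use $\omega$ from (6) for every integer $m\ge2$. On the circle $|\zeta-h|=1/2$, where $0\le h<m$,

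$$\prod_{k=0}^{m-1}|\zeta-k|\ge2^{-m}h!\,(m-1-h)!\ge8^{-m}m!.$$

Hence, on these circles,

$$(m/8e)^D\le|\omega(\zeta)|\le m^D. \tag{A1}$$

**Lemma 1.** *Let $m\ge2$ and $|\epsilon_1|+|\epsilon_2|\le\epsilon\le1$. There is a real function $\nu$ on $[-1,1]$ with $\|\nu\|_\infty\le\epsilon(Cm)^D$ such that*

$$\mu_{ih}=\int_{-1}^1\gamma^ie^{h\gamma}\{\tfrac12+\nu(\gamma)\}\,d\gamma-\frac12\int_{-1}^1\gamma^ie^{h(\gamma+\epsilon_1\gamma+\epsilon_2)}\,d\gamma$$

*vanishes for all integers $0\le i,h<m$. Moreover, $|\mu_{ih}|\le\epsilon e^{3N}(CN/m)^D$ whenever $N\ge m$ and $0\le i,h\le N$.*

**Proof.** Define

$$F_h(\zeta)=\frac12\int_{-1}^1e^{\zeta\gamma}\{e^{h(\epsilon_1\gamma+\epsilon_2)}-1\}\,d\gamma .$$

Then $|F_h(\zeta)|\le e^{|\zeta|}(e^{h\epsilon}-1)\le\epsilon e^{|\zeta|+h}$.

Let $w$ be the $D$-fold convolution of the uniform density on $[-1/D,1/D]$. It is supported on $[-1,1]$. The derivative of each factor is a measure of total variation $D$, so the weak derivatives satisfy $\|w^{(k)}\|_\infty\le D^{k+1}$ for $k<D$. The transform

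$$\Phi(\zeta)=\int e^{\zeta\gamma}w(\gamma)\,d\gamma=\Big\{\frac{\sinh(\zeta/D)}{\zeta/D}\Big\}^D$$

satisfies $|\Phi(\zeta)|\le e^{|\zeta|}$. Since $|\sinh(u)/u-1|\le|u|^2/5$ for $|u|\le1$, we also have $|\Phi(\zeta)|\ge(1-1/(5D))^D\ge4/5$ for $|\zeta|\le m$.

Consider the Hermite interpolation polynomial

$$H(\zeta)=\sum_{h=0}^{m-1}\frac1{2\pi\mathrm i}\oint_{|u-h|=1/2}\frac{F_h(u)}{\Phi(u)}\,\frac{\omega(u)-\omega(\zeta)}{(u-\zeta)\,\omega(u)}\,du=\sum_{k<D}H_k\zeta^k .$$

By Cauchy's formula, $H-F_h/\Phi$ equals $\omega$ times an analytic function near $h$. Thus $H\Phi-F_h$ vanishes to order $m$ at each node $h<m$. The interpolation data are real, so $H$ is real. Estimating the integrals on $|\zeta|=L$ by (A1) and using the maximum principle gives

$$\max_{|\zeta|\le L}|H(\zeta)|\le\epsilon(CL/m)^D\qquad(L\ge2m). \tag{A2}$$

Taking $L=D$ yields $|H_k|\le\epsilon(Cm)^DD^{-k}$.

Set $\nu=\sum_{k<D}(-1)^kH_kw^{(k)}$. Then $\|\nu\|_\infty\le\epsilon D^2(Cm)^D$, and the factor $D^2$ can be absorbed in $C^D$. Also $\int e^{\zeta\gamma}\nu(\gamma)\,d\gamma=H(\zeta)\Phi(\zeta)$, so

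$$\mu_{ih}=(H\Phi-F_h)^{(i)}(h).$$

This is zero for $i,h<m$. For $i,h\le N$, apply Cauchy's inequality on $|\zeta-h|=N$, using $i!/N^i\le1$ and (A2) with $L=2N$. □

**Proof of Theorem 1.** *Step 1: the submodel.* Fix a smooth symmetric density supported on $[-1,1]$, with cumulant generating function $\kappa$. Let the coordinates of $U/\phi$ be independent with this density, where $\phi\le3/4$. Given $(X,J)$, draw $Y,X_1^*,\dots,X_p^*$ independently. Here $Y$ is Bernoulli with mean (2), and $X_r^*=\pm2$ with probabilities $\frac12\pm X_r/4$.

All slopes except $\beta_{x1}$ and $\beta_{z1}$ are zero. The hypotheses for $(a,\beta_{x1},\beta_{z1},\phi)$ are

$$\mathcal H_0:\ (-3,\,1,\,0,\,\tfrac12),\qquad \mathcal H_1:\ (-3,\,1+\epsilon_x,\,\epsilon_z,\,\phi_1),$$

where $(\epsilon_x,\epsilon_z)$ is $(0,\epsilon)$ for part (a) and $(\epsilon,0)$ for part (b).

The shift in (3) is $c_1=\phi\kappa'(\beta_{x1}\phi)$, whose derivative in $\phi$ is positive. For $\epsilon$ below a small constant, we can therefore choose $\phi_1\le3/4$ so that $c_1$ is the same under both hypotheses. Since $\alpha=-3-\kappa(\beta_{x1}\phi)\in[-4,-3]$, the mean of $Y$ lies in $[e^{-7},1/2]$. Assumptions A2 and A3 hold.

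Write $\gamma=\gamma_{j1}$ and $y=y_j$. For $\sigma=\pm1$,

$$\Pr(X_1^*=2\sigma\mid J=j)=\frac12+\frac{\sigma\gamma}4,\qquad \Pr(Y=1,X_1^*=2\sigma\mid J=j)=y\Big\{\frac12+\frac{\sigma(\gamma+c_1)}4\Big\}. \tag{A3}$$

The four cell probabilities of $(Y,X_1^*)$ are bounded away from zero. They have degree at most one in each of $\gamma$ and $y$, with the same coefficients under both hypotheses. Given $J$, the other surrogates are independent of $(Y,X_1^*)$ and have the same law under both hypotheses, so they can be ignored.

*Step 2: the first stage.* Consider the $l\times(d+1)$ matrix with rows $v_j^T$. The entries of the column $\boldsymbol\gamma=(\gamma_{j1})_{j\le l}$ will be drawn independently from densities on $[-1,1]$ bounded by $3/4$. Fix the other $d$ columns to be $(\cos\{\pi k(j-\frac12)/l\})_{j\le l}$ for $0\le k<d$, with $k=0$ giving the intercept. These form a matrix $F$ with orthogonal columns of squared length at least $l/2$.

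A $k$-dimensional ball of radius $r$ has volume at most $(2\pi er^2/k)^{k/2}$. Since $\|\boldsymbol\gamma\|_2\le\sqrt l$ and $d\le l/2$, for a small absolute constant $\kappa_0\in(0,1)$,

$$\Pr\{\operatorname{dist}(\boldsymbol\gamma,\operatorname{span}F)^2\le\kappa_0l\}\le\Big(\frac{2\pi el}d\Big)^{d/2}(4\pi e\kappa_0)^{(l-d)/2}\le e^{\pi l}(4\pi e\kappa_0)^{l/4}\le2^{-l}.$$

Outside this event, $l^{-1/2}\|u_0\boldsymbol\gamma+Fu\|_2$ is at least $|u_0|\sqrt{\kappa_0}$ and at least $\|u\|_2/\sqrt2-|u_0|$. Hence Assumption A1 holds with $\rho_0=\kappa_0/9$.

It now suffices to find priors on $\boldsymbol\gamma$ for which the two mixture laws of the data have Kullback–Leibler divergence $\mathrm{KL}\le1/50$. Indeed, Pinsker's inequality and $l\ge4$ then show that the two worst-case errors of any test sum to at least $1-1/10-2/16>2/3$. This gives (a), and the usual two-point reduction gives (b).

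*Step 3: a parametric bound.* Draw the $\gamma_{j1}$ uniformly under both hypotheses. Given $\boldsymbol\gamma$, the cell probabilities differ by at most $C\epsilon$. By convexity, $\mathrm{KL}\le Cn\epsilon^2$. The conclusions therefore hold for every $\epsilon\le C^{-1}n^{-1/2}$.

*Step 4: moment matching.* Let $m\ge2$ satisfy $l/n\ge e^{2m}$. Under $\mathcal H_1$, draw the $\gamma_{j1}$ uniformly. Under $\mathcal H_0$, draw $\gamma_{j1}$ from $\frac12+\nu_j$, where $\nu_j$ comes from Lemma 1 with $(\epsilon_1,\epsilon_2)=(\epsilon_x,\epsilon_zz_{j1})$. Since $\mu_{00}=0$, this is a density with values in $[1/4,3/4]$ whenever $\epsilon(Cm)^D\le1/4$.

Given the labels $J_1,\dots,J_n$, different groups are independent under both mixtures. Consider a group with $N$ observations. Each of its $4^N$ outcomes has probability at least $C^{-N}$. By (A3), that probability is the prior mean of a polynomial of degree at most $N$ in each of $\gamma$ and $e^3y$. The polynomial is the same under both hypotheses, and its absolute coefficients sum to at most $C^N$.

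By Lemma 1, the two laws of the group agree if $N<m$. Otherwise, their $\chi^2$ divergence is at most $\epsilon^2C^N(CN/m)^{2D}$. A given group has size $N$ with probability at most $(n/l)^N/N!$. Also

$$(N/m)^{2D}\le e^{2m(N-m)}\le(l/n)^{N-m}.$$

Therefore

$$\mathrm{KL}\le l\sum_{N\ge m}\frac{(n/l)^N}{N!}\,\epsilon^2C^N(CN/m)^{2D}\le\epsilon^2C^D\,n\,(n/l)^{m-1}.$$

The conclusions thus hold whenever

$$\epsilon\le C^{-D}\min\{m^{-D},\ n^{-1/2}(l/n)^{(m-1)/2}\}. \tag{A4}$$

*Step 5: choice of $m$.* If $l/n\ge e^{2(K+1)}$, take $m=K+1$. By (4), $n^{-1/2}(l/n)^{K/2}\ge K^{-K^2}$, so the right side of (A4) is at least $(CK)^{-K^2}$. If $l/n<e^{2(K+1)}$, then (4) gives $n^{-1/2}\ge(e^2K)^{-K^2}$, and Step 3 applies.

For the second value of $\epsilon$, use (A4) with $m=2$ if $l/n\ge e^4$, and Step 3 otherwise. □

**Lemma 2.** *For even $m\ge2$, the coefficients of $P_m$ are at most $(8e)^D$ in absolute value. There is a function $Q$ such that, for $|t|\le A$ and $|t+\Delta|\le A$,*

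$$Q(t,\Delta)\ge e^{-Cm},\qquad |P_m(t,e^{t+\Delta})-\Delta\,Q(t,\Delta)|\le(C/m)^D.$$

**Proof.** Put $\Omega=\omega((m-1)/2)\in(0,m^D]$. The coefficient of $t^iy^h$ is $-\Omega\operatorname{Res}_{\zeta=h}(\zeta-h)^i/\{i!\,\omega(\zeta)\}$. The first claim follows from (A1).

For $0\le h\le m$, let $x_h=h-\frac12$ and

$$I_h=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{(x_h+\mathrm iu)t}}{\omega(x_h+\mathrm iu)}\,du .$$

The residue of $e^{\zeta t}/\omega(\zeta)$ at $h$ is $I_{h+1}-I_h$. Hence $P_m(t,e^{t+\Delta})=-\Omega\sum_{h<m}e^{h\Delta}(I_{h+1}-I_h)$. Summation by parts gives

$$P_m(t,e^{t+\Delta})=\Omega(e^\Delta-1)\sum_{h=1}^{m-1}e^{(h-1)\Delta}I_h+\Omega\{I_0-e^{(m-1)\Delta}I_m\}. \tag{A5}$$

Let $\xi_{kb}$ be independent standard exponential variables, and set

$$S_h=\sum_{k=0}^{m-1}\sum_{b=1}^m\frac{\xi_{kb}}{x_h-k}.$$

Then $Ee^{-\mathrm iuS_h}=\omega(x_h)/\omega(x_h+\mathrm iu)$. By Fourier inversion, $S_h$ has a continuous density $f_h$, and

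$$I_h=e^{x_ht}f_h(t)/\omega(x_h).$$

Since $m$ is even, every $I_h$ is nonnegative.

Define $Q$ as the first term of (A5) divided by $\Delta$, extended continuously to $\Delta=0$. Keeping only the summand $h=m/2$, for which $\omega(x_h)=\Omega$, gives $Q\ge e^{-Cm}f_{m/2}(t)$.

We can write $S_{m/2}=2(\xi-\xi')+S'$ with independent terms, where $\xi,\xi'$ are standard exponential. The variable $S'$ has mean zero and variance at most $2m\sum_{k\ge0}(k+\frac12)^{-2}=\pi^2m$. Jensen's inequality gives

$$f_{m/2}(t)=\tfrac14Ee^{-|t-S'|/2}\ge\tfrac14e^{-(A+\pi\sqrt m)/2},$$

which proves the bound on $Q$.

Finally, $S_0<0<S_m$ almost surely, so at least one of $I_0$ and $I_m$ is zero. Their difference is the sum of all the residues, which is the divided difference of $\zeta\mapsto e^{\zeta t}$ at the $D$ zeros of $\omega$. By the mean value theorem for divided differences,

$$\max(I_0,I_m)\le A^{D-1}e^{mA}/(D-1)!.$$

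Since $\Omega\le m^D$ and $(D-1)!\ge D^{-1}(m^2/e)^D$, the last term of (A5) is at most $(C/m)^D$ in absolute value. □

**Lemma 3.** *Under Assumption A3, for any link, $m\le n$ and $f\in\mathcal F^m$,*

$$E\hat T_f=T_f,\qquad \operatorname{Var}\hat T_f\le(2Mm)^mn^{-1}\max(1,l/n)^{m-1}.$$

**Proof.** The statistic (5) is an average of terms $l^{m-1}1\{J_{i_1}=\dots=J_{i_m}\}\prod_kf_{k,i_k}$, each with mean $T_f$. Terms with no common index are independent.

If two terms share $k\ge1$ indices, their product vanishes unless $2m-k$ labels coincide, which has probability $l^{-(2m-k-1)}$. By the conditional Cauchy–Schwarz inequality, their covariance is at most $l^{k-1}M^m$. The fraction of such pairs is at most $\binom mk(m/n)^k$. Summing over $k$ proves the bound. □

**Proof of Theorem 2.** For $K\le K_0$, the claim holds with $C\ge AK_0$. Suppose $K>K_0$, and write $\Lambda=\log(l/n)$. Definition (4) gives

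$$n^{-1}(l/n)^{K-1}<(K-1)^{-2(K-1)^2},\qquad \log n\le2K^2\log K+K\Lambda\le2K^3e^{\Lambda/K}. \tag{A6}$$

For large $K_0$, the first inequality implies that $n$ is large, $l<n^2$ and $K\le\log n$. Hence $B\le CK\log n$, and the block size $n'$ is at least $\max\{m,n/(2B)\}$.

Let $\eta_0^2=4(2Mm)^m(n')^{-1}(l/n')^{m-1}$. By Lemma 3 and Chebyshev's inequality, each block estimate is within $\eta_0$ of $T_f$ with probability at least $3/4$. By Hoeffding's inequality, the median misses by more than $\eta_0$ with probability at most $e^{-B/8}\le(2l)^{-m-1}$. There are at most $(2l)^m$ choices of $f$. Thus all the medians are within $\eta_0$ with probability at least $1-1/l$, and we work on this event.

The second inequality in (A6) gives $(\log n)^m\le(2K^3)^K\,l/n$. Since $m\le K-1$, the first then gives

$$\eta_0^2\le4(4MmB)^mn^{-1}(l/n)^{m-1}\le C^{K^2}n^{-1}(l/n)^m\le(C/K)^{2K^2}.$$

By (3) and the assumptions, $T_{(Y)}\ge e^{-A}$, $|c_r|\le1+e^A\sqrt M$ and $|T_f|\le M^{m/2}$. Each estimate of $c_r$ therefore has error at most $C\eta_0$. Each average in step 3 of the estimator is a sum of at most $2^m$ signed terms, each the product of one $T_f$ and at most $m$ entries of $c$. Its error is thus at most $C^m\eta_0$. The coefficient bound in Lemma 2 and $\|b\|_1\le A$ now give

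$$\sup_{b\in\Theta}\|\hat\Psi(b)-\Psi(b)\|_\infty\le C^D\eta_0.$$

Put $\Delta_j=(\theta-b)^Tv_j$ and $\Psi_0(b)=l^{-1}\sum_jv_j\Delta_jQ(b^Tv_j,\Delta_j)$. By Lemma 2 and $m\ge K-2$,

$$\eta_1:=\sup_{b\in\Theta}\|\hat\Psi(b)-\Psi_0(b)\|_\infty\le C^D\eta_0+(C/m)^D\le(C/K)^{K^2}.$$

Since $\Psi_0(\theta)=0$, the definition of $\hat\theta$ implies $\|\Psi_0(\hat\theta)\|_\infty\le2\eta_1$. The vector $\hat\theta-\theta$ has at most $2s+1$ nonzero entries. Hence, by Assumption A1 and Lemma 2,

$$\rho e^{-Cm}\|\hat\theta-\theta\|_2^2\le(\theta-\hat\theta)^T\Psi_0(\hat\theta)\le2\eta_1\sqrt{2s+1}\,\|\hat\theta-\theta\|_2. \tag{A7}$$

This proves the probability bound and the selection statement. The complementary event contributes at most $2A/l$ to the expected error, and $2A/l\le(C/K)^{K^2}$ by (A6). □

**Proof of Corollary 1.** The formula for $\log R_{n,l}$ follows from Theorems 1(b) and 2. The integer $K$ is the first point at which the increasing function $\chi(k)=2k^2\log k+k\Lambda$ reaches $\log n$. Thus $K\to\infty$ exactly when $\Lambda=o(\log n)$, which proves (a).

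In case (b), for fixed $x>0$,

$$\chi\big(x\sqrt{\log n/\log\log n}\big)=(x^2+\tau x+o(1))\log n.$$

Hence $K^2\log K\sim\frac12x_\tau^2\log n$, where $x_\tau=2/(\tau+\sqrt{\tau^2+4})$ solves $x^2+\tau x=1$. In case (c), $\chi(xu)=(x+o(1))\log n$, so $K\sim u$. □

**Proof of Theorem 3.** If $l/n\to\infty$ along a subsequence, the second bound in Theorem 1 gives $\sqrt nR_{n,l}\to\infty$ along it.

Suppose $l=O(n)$. In (7), replace $P_m$ by $y-\sum_{i<n}t^i/i!$. Estimate the moments $T_{(Y,V_r)}$ and $T_{(V_{r_0},\dots,V_{r_i})}$ directly by (5), and minimize $\|\hat\Psi\|_\infty$ over $\Theta$. Let $\Psi_0(b)=l^{-1}\sum_jv_j(y_j-e^{b^Tv_j})$. Summing the standard deviations from Lemma 3 over all coordinates gives

$$E\sup_{b\in\Theta}\|\hat\Psi(b)-\Psi_0(b)\|_\infty\le\frac1{\sqrt n}\sum_{i\ge0}\frac{C_1^{i+1}(i+1)^{(i+1)/2}}{i!}+\frac{e^AA^n}{n!}=O(n^{-1/2}),$$

where $C_1$ depends on $A$, $M$, $d$ and $\sup l/n$. Moreover, $\Psi_0(\theta)=0$ and $(\theta-b)^T\Psi_0(b)\ge\rho e^{-A}\|\theta-b\|_2^2$. The argument of (A7) completes the proof. □

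**Proof of Theorem 4a.** For $k=0,1$, let

$$G_k(\gamma,z;\psi)=E[U^kg\{\alpha+\beta_x(\gamma+U)+\beta_zz\}].$$

With $w_j=E(YX^*\mid J=j)$, we have $y_j=G_0(\gamma_j,z_j;\psi)$ and $w_j-\gamma_jy_j=G_1(\gamma_j,z_j;\psi)$.

Both functions are real analytic in $\gamma$, so their values on $[-1,1]\times\{0,1\}$ determine them on $\mathbb R\times\{0,1\}$. Let $\kappa$ be the cumulant generating function of $U_0$. As $\gamma\to-\infty$,

$$G_0\sim\exp\{\alpha+\kappa(\beta_x\phi)+\beta_x\gamma+\beta_zz\},\qquad G_1/G_0\to\phi\kappa'(\beta_x\phi).$$

The last expression is strictly increasing in $\phi$. These relations determine $\beta_x$ and $\beta_z$, then $\phi$, and then $\alpha$.

Define

$$L(\psi')=\frac1l\sum_j\Big[\{y_j-G_0(\gamma_j,z_j;\psi')\}^2+\{w_j-\gamma_jy_j-G_1(\gamma_j,z_j;\psi')\}^2\Big],$$

so that $L(\psi)=0$. Fix $\epsilon>0$ and consider all pairs with $\|\psi'-\psi\|_2\ge\epsilon$. By identification, compactness and uniform continuity, $\sum_k\{G_k(\gamma,z;\psi)-G_k(\gamma,z;\psi')\}^2$ exceeds a fixed positive constant, for some $z$, on an interval of fixed positive length. Assumption A4 then gives $L(\psi')\ge\lambda$ for all large $l$, where $\lambda>0$ does not depend on the model or on $\psi'$.

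The summand of $L$ is a continuous function of $(\psi',\gamma_j,z_j,y_j,w_j)$ on a fixed compact set. Approximate it within $\lambda/4$ by a polynomial. The average of this polynomial involves finitely many moments $T_f$ of fixed order. By Lemma 3 and $l/n=n^{o(1)}$, their estimates are consistent uniformly over $\mathcal L$.

A minimizer $\hat\psi$ of the estimated average therefore satisfies $L(\hat\psi)\le\lambda/2+o_p(1)$, uniformly over $\mathcal L$. The minimax risk is thus at most $\epsilon+o(1)$, and $\epsilon$ is arbitrary. □

**Proof of Theorem 4b.** Choose an integer $k$ with $k\eta>1$. Set $(\alpha,\beta_x,\phi)=(0,1,\frac12)$, and let $z_j$ be the parity of $j$. Generate $X^*\in\{-2,2\}$ as in the proof of Theorem 1, independently of $Y$ given $(X,J)$. Write

$$G(\gamma)=\big(Eg(\gamma+U),\ E\{Ug(\gamma+U)\}\big).$$

The cell probabilities in group $j$ are fixed polynomials of degree at most two in $(\gamma_j,G(\gamma_j+\beta_zz_j))$.

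We claim that any polynomial identity $F(\gamma,G(\gamma))=0$ on $[-1,1]$ implies $F(\gamma,G(\gamma+\epsilon))=0$ for all real $\gamma$ and $\epsilon$. By analyticity, the identity holds on $\mathbb R$. Write it as $\sum_i\gamma^iF_i(G(\gamma))=0$. For $\gamma<-1$, each $F_i(G(\gamma))$ is a convergent power series in $e^\gamma$.

If these series were not all zero, let $e^{h\gamma}$ be the lowest power occurring in any of them. Dividing by it would show that a nonzero polynomial in $\gamma$ tends to zero as $\gamma\to-\infty$, which is impossible. So every $F_i\circ G$ vanishes identically, and the claim follows.

Let $\mathcal E$ be the finite-dimensional space of functions $F(\gamma,G(\gamma))$ on $[-1,1]$ with $\deg F\le2k$. By the claim,

$$F\longmapsto\frac12\int_{-1}^1\{F(\gamma,G(\gamma+\epsilon))-F(\gamma,G(\gamma))\}\,d\gamma$$

defines a linear functional on $\mathcal E$. Let $\nu_\epsilon\in\mathcal E$ represent it in $L^2[-1,1]$. Then $\int\nu_\epsilon=0$, and finite dimensionality gives $\|\nu_\epsilon\|_\infty\to0$ as $\epsilon\to0$. Fix $\epsilon\in(0,1]$ with $\|\nu_\epsilon\|_\infty\le1/4$.

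Draw the $\gamma_j$ independently. Use the density $\frac12+\nu_\epsilon$ when $\beta_z=0$ and $z_j=1$, and the uniform density in all other cases. Every group with at most $k$ observations then has the same law under $\beta_z=0$ and $\beta_z=\epsilon$.

The probability that any larger group occurs is at most $l(n/l)^{k+1}\le n^{1-k\eta}\to0$. Hence the total variation distance between the two mixtures tends to zero. All prior densities are at least $1/4$, so Assumption A4 holds with probability tending to one by the Dvoretzky–Kiefer–Wolfowitz inequality. This proves the result. □
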